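# Exact delay range dissipativity analysis of coupled differential-difference systems with distributed delays, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether stability and input-output dissipativity of a linear coupled differential-difference system (CDDS) can be decided exactly over a range of constant delays. The data are rational, the difference part is strongly stable, and the supply rate is quadratic and concave in the output. For one delay with arbitrary polynomial kernels, we give a necessary and sufficient test that runs in polynomial time, on bounded and unbounded ranges. Its core is a finite list of phase intervals, whose length is bounded independently of the range and of the dissipation margin. For any number of independent delays, with constant matrices and kernels of degree zero, the problem remains decidable. This restriction is sharp: with kernels of degree one and sufficiently many delays, stability over an unbounded range is undecidable in a fixed dimension.

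*Keywords:* Coupled differential-difference systems, Range stability, Dissipativity, Computational complexity, Undecidability

## 1. Introduction

The delay of a system is often known only to lie in an interval. Stability and performance must then be guaranteed for a continuum of infinite dimensional systems at once. This task has been approached in both the time and the frequency domain.

In the time domain, Feng & Nguang (2018) treated a CDDS with polynomial kernels by a Krasovskii functional that depends polynomially on the delay. They obtained sufficient sum of squares (SoS) conditions for range dissipativity, and estimates of the delay margins under a performance constraint. Sufficient Legendre-based dissipativity conditions continue to be developed (El Haskouki & Gernandt, 2026). For stability at a known delay, Legendre-based conditions become necessary at high order (Bajodek *et al.*, 2022), and finite Lyapunov matrix criteria exist (Gomez *et al.*, 2019). The orders in these results depend on the numerical values of the data.

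In the frequency domain, stability intervals for a point delay follow from finitely many crossing frequencies (Walton & Marshall, 1987; Chen *et al.*, 1995). With delay-dependent coefficients, the crossings are zeros of transcendental phase functions, which are located numerically (Beretta & Kuang, 2002; Jin *et al.*, 2019). The $\mathcal H^\infty$ norm can be computed numerically at known delays (Gumussoy & Michiels, 2011). Range stability is NP-hard when the number of delays is unbounded (Toker & Özbay, 1996). Feng & Nguang (2018) observed that no spectral method covered a range together with a performance objective. The difficulty is that a dissipation inequality fails on whole regions of frequencies and delays. The number of these regions can be exponential in the input length, or infinite.

In this paper we give an exact method for this problem and determine how far it extends. With $k$ delays and kernels of degree $d$, the results are as follows.

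| Setting | Result |
|---|---|
| $k=1$, any $d$, any interval | Range stability and dissipativity are decidable in polynomial time (Theorem 2) |
| Any $k$, $d=0$, constant matrices, any box | Decidable, in pseudo-polynomial time for fixed $k$ (Theorem 3) |
| Large fixed $k$, $d=1$, unbounded box | Range stability is undecidable (Theorem 4(a)) |
| Arbitrary $k$, $d=1$, bounded box | At least as hard as solving bounded polynomial-sine equations (Theorem 4(b)) |

We treat $e^{j\omega r}$ as an independent variable, as in the crossing methods, and use a phase mismatch like that of Beretta & Kuang (2002). The main step is to compute the *image* of all violations under this mismatch. It consists of polynomially many intervals, with end points attained or approached at algebraic points or at infinity.

Sentences in $x$, $\sin x$ and $\cos x$ with one variable were proved decidable by Chen & Xia (2023); see also McCallum & Weispfenning (2012). We know of no earlier polynomial time bound. Cutting algebraic curves at their tangencies with a transcendental foliation is an idea of Khovanskii (1991). Baker's theorem is used for complexity bounds in, for example, Ouaknine & Worrell (2014). Our negative result adapts the encoding of integers by sines due to Richardson (1968).

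The paper is organized as follows. Section 2 states the problem and Section 3 collects the tools. Section 4 contains the main results, and Section 5 works out an example.

**Notation**

We write $j=\sqrt{-1}$, $\operatorname{sinc}\phi=\sin\phi/\phi$ and $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}$. The conjugate transpose is $X^*$, and $\mathsf{Col}$ stacks its arguments. Rational numbers are encoded in binary, matrices entrywise, and polynomials by all their coefficients. Time means bit operations. The *size* of an algebraic number is the length of its minimal polynomial over $\mathbb Z$.

## 2. Problem Formulation

Consider the CDDS

$$
\begin{aligned}
\dot x(t)&=A_1x(t)+\sum_{i=1}^k\Big(A_{2i}\,y(t-r_i)+\int_{-r_i}^0A_{3i}L_d(\tau/r_i)\,y(t+\tau)\,\mathsf d\tau\Big)+D_1w(t),\\
y(t)&=A_4x(t)+\sum_{i=1}^kA_{5i}\,y(t-r_i),\\
z(t)&=C_1x(t)+\sum_{i=1}^k\Big(C_{2i}\,y(t-r_i)+\int_{-r_i}^0C_{3i}L_d(\tau/r_i)\,y(t+\tau)\,\mathsf d\tau\Big)+D_2w(t),
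\end{aligned}\tag{1}
$$

with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^\nu$, $w(t)\in\mathbb R^q$ and $z(t)\in\mathbb R^m$. Here $L_d=\mathsf{Col}(\ell_0,\dots,\ell_d)\otimes I_\nu$, where $\ell_0=1$, $\ell_1(\sigma)=1+2\sigma,\dots$ are the Legendre polynomials on $[-1,0]$. If $k=1$, then $A_{31}$ and $C_{31}$ may be polynomials in the delay. Otherwise all matrices are constant. We assume throughout that

$$
\det\Big(I-\sum_iA_{5i}\xi_i\Big)\ne0\quad\text{whenever all }|\xi_i|\le1.\tag{2}
$$

The delays are constant and lie in $\mathcal R=\{r\in\mathbb R^k:a_i\le r_i\le b_i\}$, where $0<a_i\le b_i\le\infty$ and the $a_i$ are finite. The supply rate is

$$
\mathsf s(z,w)=\begin{bmatrix}z\\w\end{bmatrix}^\top\mathbf J\begin{bmatrix}z\\w\end{bmatrix},\qquad \mathbf J=\begin{bmatrix}J_1&J_2\\J_2^\top&J_3\end{bmatrix}=\mathbf J^\top,\qquad J_1\preceq0.
$$

All coefficients and all finite end points are rational.

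**Definition 1.** System (1) is *stable* at $r$ if it is exponentially stable for $w=0$. It is *dissipative* at $r$ if, from zero initial conditions,

$$
\int_0^T\mathsf s(z,w)\,\mathsf dt\ge\epsilon\int_0^T\|w\|^2\mathsf dt\qquad\forall T\ge0,\ \forall w\in\mathbb L^2
$$

holds with $\epsilon=0$. It is *strictly dissipative* at $r$ if this holds with some $\epsilon>0$. The range $\mathcal R$ is *(strictly) admissible* if (1) is stable and (strictly) dissipative at every $r\in\mathcal R$.

**Problem 1.** Decide whether $\mathcal R$ is admissible, and whether it is strictly admissible.

**Remark 1.** For $k=1$, (1) is the model of Feng & Nguang (2018) and (2) is their assumption $\rho(A_5)<1$. Integrating their storage inequality shows that their SoS conditions imply admissibility. Definition 1 is the input-output form of dissipativity, so it prescribes no class of storage functionals. The case $q=0$ is range stability.

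## 3. Preliminaries

### 3.1. Frequency domain criteria

Put $\Lambda(s,r_i)=\int_{-r_i}^0L_d(\tau/r_i)e^{s\tau}\mathsf d\tau$. For $s\ne0$, integration by parts gives

$$
\Lambda(s,r_i)=r_i\sum_{l=0}^d(-1)^l\,\frac{L_d^{(l)}(0)-L_d^{(l)}(-1)e^{-sr_i}}{(sr_i)^{l+1}}.\tag{3}
$$

Let $\mathcal A=\sum_i(A_{2i}e^{-sr_i}+A_{3i}\Lambda(s,r_i))$, define $\mathcal C$ in the same way, and let $\mathcal D=I-\sum_iA_{5i}e^{-sr_i}$. Set

$$
M=\begin{bmatrix}sI-A_1&-\mathcal A\\-A_4&\mathcal D\end{bmatrix},\qquad\Delta=\det M,\qquad G=\begin{bmatrix}C_1&\mathcal C\end{bmatrix}M^{-1}\begin{bmatrix}D_1\\0\end{bmatrix}+D_2,\tag{4}
$$

$$
\Pi(\omega,r)=\begin{bmatrix}G(j\omega,r)\\I\end{bmatrix}^*\mathbf J\begin{bmatrix}G(j\omega,r)\\I\end{bmatrix},\qquad\Pi_\infty=\begin{bmatrix}D_2\\I\end{bmatrix}^\top\mathbf J\begin{bmatrix}D_2\\I\end{bmatrix}.
$$

Under (2), stability at $r$ is equivalent to $\Delta(\cdot,r)\neq0$ on $\mathbb C_+$ (Hale & Verduyn Lunel, 1993; Michiels & Niculescu, 2014).

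Call $(\omega,r)\in[0,\infty)\times\mathcal R$ a *violation* if $\Delta(j\omega,r)=0$ or $\Pi(\omega,r)\not\succeq0$. In the strict problem, replace $\not\succeq$ by $\not\succ$.

**Lemma 1.** *The range $\mathcal R$ is admissible if and only if there is no violation and (1) is stable at $a=(a_1,\dots,a_k)$. The same holds for the strict problem, with the extra condition $\Pi_\infty\succ0$.*

*Proof.* We have

$$
\Delta=\det\mathcal D\cdot\det(sI-E),\qquad E=A_1+\mathcal A\mathcal D^{-1}A_4.\tag{5}
$$

By (2), $E$ is bounded on $\mathbb C_+$, locally uniformly in $r$. The zeros of $\Delta$ in $\mathbb C_+$ are therefore locally uniformly bounded. If there are no imaginary zeros, their number is constant on the connected set $\mathcal R$, by Rouché's theorem. Boundedness of $E$ also gives $G(j\omega,r)\to D_2$ as $\omega\to\infty$.

At a stable $r$, Parseval's identity shows that $\Pi(\cdot,r)\succeq0$ is equivalent to $\int_0^\infty\mathsf s\,\mathsf dt\ge0$ for all $w\in\mathbb L^2$. Dissipativity implies the latter by letting $T\to\infty$. Conversely, if $w$ is set to zero after time $T$, then $J_1\preceq0$ gives $\int_0^T\mathsf s\,\mathsf dt\ge\int_0^\infty\mathsf s\,\mathsf dt$. For the strict problem, replace $J_3$ by $J_3-\epsilon I$ and use continuity of $\Pi(\cdot,r)$ on $[0,\infty]$. $\square$

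### 3.2. Algebraic computation and transcendence

For a fixed number of variables, the following operations take polynomial time (Basu *et al.*, 2006):

- computing determinants, greatest common divisors and resultants of rational polynomials;
- isolating and approximating roots, and finding signs of polynomials at algebraic points;
- eliminating quantifiers over the reals. The number and degrees of the output polynomials are polynomially bounded in those of the input.

A nonzero algebraic number of size $N$ has modulus between $2^{-O(N)}$ and $2^{O(N)}$. Also, $\pi$ and the elementary functions used below can be approximated in time polynomial in the number of digits (Brent, 1976).

For $v\in[-1,1]$ define

$$
\zeta(v)=\Big(\frac{1+jv}{1-jv}\Big)^2=e^{4j\arctan v},\qquad h(\phi,v)=\phi-4\arctan v.
$$

Then $\zeta$ maps $[-1,1]$ onto the unit circle, and

$$
\zeta(v)=e^{j\phi}\iff h(\phi,v)\in2\pi\mathbb Z.\tag{6}
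$$

**Lemma 2.** *There is an absolute constant $c$ such that, for real algebraic $\alpha\ne0$ and $\beta\in[-1,1]$ of size at most $N\ge2$, the distance from $h(\alpha,\beta)$ to $2\pi\mathbb Z$ is at least $2^{-N^c}$.*

*Proof.* We use the following consequence of Baker (1977, Theorem 1). Let $\lambda=\beta_0+\beta_1\log\alpha_1+\beta_2\log\alpha_2\ne0$, with principal logarithms. Suppose the $\alpha_i,\beta_i$ lie in a number field of degree at most $\mathsf D\ge2$, and the coefficients of their minimal polynomials are bounded by $\mathsf H\ge4$. Then $|\lambda|\ge\exp(-(\mathsf D\log\mathsf H)^{c_0})$, with $c_0$ absolute and effective.

For $l\in\mathbb Z$,

$$
j\big(h(\alpha,\beta)-2\pi l\big)=j\alpha-2\log\frac{1+j\beta}{1-j\beta}-2l\log(-1).
$$

This is nonzero by (6), since $e^{j\alpha}$ is transcendental by the Hermite–Lindemann theorem. Only $|l|\le|\alpha|+2$ need be considered. Then $\mathsf D$ and $\log\mathsf H$ are polynomial in $N$. $\square$

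### 3.3. Stability at one point

**Lemma 3.** *Suppose the delays are given as integer multiples, at most $W$, of a rational unit, and $\Delta$ has no imaginary zero. Then stability can be decided in time polynomial in the input length and $W$.*

*Proof.* See Appendix A. $\square$

## 4. Main Results on Exact Range Analysis

### 4.1. Phase intervals

**Theorem 1.** *Let $\mathcal S\subseteq\mathbb R\times[-1,1]$ be defined by a Boolean combination of sign conditions on nonzero polynomials in $\mathbb Q[\phi,v]$ whose degrees sum to $\delta\ge1$. Then $h(\mathcal S)$ is a union of $O(\delta^3)$ points and open intervals. These points, and all finite end points, have the form $h(\alpha,\beta)$ with $\alpha,\beta$ algebraic. In polynomial time one can compute this list and decide whether $h(\mathcal S)$ meets $2\pi\mathbb Z$.*

*Proof. Step 1: a tangency polynomial.* Multiply $1-v^2$ and all the defining polynomials. Let $c(\phi)$ be the content of this product as a polynomial in $v$. Let $f$ be the squarefree part of its primitive part, with any factor $1+v^2$ removed. Put

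$$
g=(1+v^2)f_v+4f_\phi,\qquad R(\phi)=c(\phi)\operatorname{Res}_v(f,f_v)\operatorname{Res}_v(f,g).\tag{7}
$$

We claim that $R\ne0$. The first resultant is nonzero because $f$ is squarefree. Suppose $f$ and $g$ have a common irreducible complex factor. It involves $v$ and is not $v\pm j$. It therefore has a local analytic branch $v(\phi)\ne\pm j$ on which $f_v\ne0$. On this branch

$$
v'=-f_\phi/f_v=(1+v^2)/4,
$$

so $v=\tan((\phi-\phi_0)/4)$ for some $\phi_0\in\mathbb C$. By analytic continuation, $f(\phi,\tan((\phi-\phi_0)/4))\equiv0$. By periodicity, $f(\cdot,v)$ then has infinitely many zeros for infinitely many $v$. Hence $f=0$, a contradiction. Note that $\deg R=O(\delta^2)$.

*Step 2: cells.* Let $I$ be a component of $\mathbb R\setminus R^{-1}(0)$. For $\phi\in I$, the polynomial $f(\phi,\cdot)$ has constant degree and simple roots. Its roots in $[-1,1]$ are thus analytic functions

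$$
-1=v_0(\phi)<v_1(\phi)<\dots<v_p(\phi)=1.
$$

Their graphs and the open bands between them are cells. Over a real root $\alpha$ of $R$, the cells are the roots of $f(\alpha,\cdot)$ in $[-1,1]$ and the open segments between them. Here $f(\alpha,\cdot)\not\equiv0$ because $f$ is primitive. There are $O(\delta^3)$ cells in total.

Each defining polynomial is a product of a divisor of $c$, a power of $1+v^2$, and irreducible factors of $f$. On a graph exactly one of these irreducible factors vanishes, and by connectedness it is the same one throughout. Hence all defining polynomials have constant sign on each cell, and $\mathcal S$ is a union of cells.

*Step 3: images.* On $I$, the function $\eta_i(\phi)=h(\phi,v_i(\phi))$ satisfies

$$
\eta_i'=\frac{g}{(1+v^2)f_v}\Big|_{v=v_i(\phi)}\ne0,
$$

so it is strictly monotone. At an infinite end of $I$ it tends to $\pm\infty$. At a finite end $\alpha$ it is bounded, so it converges. Hence $v_i$ converges to a root $\beta$ of $f(\alpha,\cdot)$, and $\eta_i\to h(\alpha,\beta)$.

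The image of the $i$-th graph is $(\inf\eta_i,\sup\eta_i)$. The image of the band above it is connected and equals

$$
\bigcup_{\phi\in I}\big(\eta_{i+1}(\phi),\eta_i(\phi)\big)=\big(\inf\eta_{i+1},\ \sup\eta_i\big).
$$

A cell over a root of $R$ has a point or an open interval as its image. In all cases the points and finite end points are values $h(\alpha,\beta)$ with

$$
R(\alpha)=0,\qquad f(\alpha,\beta)=0.\tag{8}
$$

*Step 4: computation.* The solutions of (8) have polynomial size. They, and the signs on each cell, are computed by the operations of Section 3.2.

To match branches with their limits at $\alpha$, choose rationals $v_*$ separating the roots of $f(\alpha,\cdot)$. Then choose a rational $\phi\in I$ so close to $\alpha$ that no $f(\cdot,v_*)$ vanishes on the segment from $\phi$ to $\alpha$. Each branch stays between the same separators on that segment, which identifies its limit.

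It remains to locate each $h(\alpha,\beta)$ relative to $2\pi\mathbb Z$. If $\alpha=0$, it lies in $[-\pi,\pi]$ and has the sign of $-\beta$. If $\alpha\ne0$, approximate it with increasing precision until it is separated from $2\pi\mathbb Z$. By Lemma 2, polynomially many digits suffice. These locations determine whether a listed point or interval meets $2\pi\mathbb Z$. $\square$

### 4.2. An exact test for one delay

**Theorem 2.** *Let $k=1$, with $d$ arbitrary and $\mathcal R$ bounded or unbounded. One can compute in polynomial time a list of points and open intervals such that $\mathcal R$ is admissible if and only if*

1. *no member of the list meets $2\pi\mathbb Z$;*
2. *there is no violation with $\omega=0$;*
3. *system (1) is stable at $r=a_1$.*

*The length of the list is bounded by a polynomial in $n,\nu,q,d$ and the degrees of $A_{31},C_{31}$. The same holds for the strict problem, with the extra condition $\Pi_\infty\succ0$. Both parts of Problem 1 are decidable in polynomial time.*

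*Proof.* For $\omega>0$ put $\phi=\omega r$. In (3) and (4), substitute $\overline{\zeta(v)}$ for $e^{-sr}$ and $j\phi/r$ for the remaining occurrences of $s$. Regard $\phi,r,v$ as independent, and mark the resulting functions by hats. The entries of $\widehat M$ and $\widehat{\mathcal C}$ are polynomials divided by the positive quantity $r\phi^{d+1}(1+v^2)^2$.

Compute $\widehat\Delta\widehat G$ from the adjugate of $\widehat M$, and define real rational functions $e_l(\phi,r,v)$ by

$$
X=\begin{bmatrix}\widehat\Delta\widehat G\\\widehat\Delta I\end{bmatrix}^*\mathbf J\begin{bmatrix}\widehat\Delta\widehat G\\\widehat\Delta I\end{bmatrix},\qquad\det(\lambda I+X)=\lambda^q+\sum_{l=1}^qe_l\lambda^{q-l}.
$$

Since $X$ is Hermitian, $X\succeq0$ exactly when all $e_l\ge0$, and $X\succ0$ exactly when all $e_l>0$. Let

$$
\mathcal S=\big\{(\phi,v):\ \phi>0,\ |v|\le1,\ \exists r\in\mathcal R\ \ \big(\widehat\Delta=0\ \text{ or some }e_l<0\big)\big\},\tag{9}
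$$

with $e_l\le0$ in the strict problem.

A violation $(\omega,r)$ with $\omega>0$ gives a point of $\mathcal S$ with $\phi=\omega r$ and $\zeta(v)=e^{j\phi}$. Conversely, a point of $\mathcal S$ with $\zeta(v)=e^{j\phi}$ and witness $r$ gives the violation $(\phi/r,r)$. By (6),

$$
\text{there is no violation with }\omega>0\iff h(\mathcal S)\cap2\pi\mathbb Z=\varnothing.\tag{10}
$$

After clearing denominators, (9) is a formula in three variables that is computable in polynomial time. The number and degrees of its polynomials are polynomial in the stated dimensions and degrees. Eliminating $r$ and applying Theorem 1 produces the list and decides condition 1. The equivalence with admissibility follows from (10) and Lemma 1.

Since $\Lambda(0,r)$ is linear in $r$, condition 2 is a polynomial sign problem in one variable. Once conditions 1 and 2 hold, $\Delta(\cdot,a_1)$ has no imaginary zero. Lemma 3 with $W=1$ then decides condition 3. $\square$

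**Remark 2.** No simplicity, transversality or positive margin is assumed. The proof also applies if all matrices except $A_{51}$ depend polynomially on $r$ and on a fixed number of further parameters in a rational box. These parameters are eliminated together with $r$ in (9).

### 4.3. Several independent delays

**Theorem 3.** *Let $d=0$ and let all matrices be constant; $a_i=0$ is allowed. Then Problem 1 is decidable, with $k$ part of the input. If all finite $a_i,b_i$ are even multiples, at most $W$, of a given rational $\tau_0>0$, then for fixed $k$ the time is polynomial in the input length and $W$.*

*Proof.* Such a $\tau_0$ always exists, and Lemmas 1 and 3 remain valid for zero delays when $d=0$. By (3), $\Lambda(j\omega,r_i)=(1-\xi_i)I/(j\omega)$, where $\xi_i=e^{-j\omega r_i}$. Thus, for $\omega>0$, the delays enter $\Delta$ and $\Pi$ only through $\xi_1,\dots,\xi_k$.

We describe the possible values of all the $\xi_i$ by the single phase $\phi=\omega\tau_0$. If $b_i=\infty$, then $\xi_i$ covers the unit circle. Otherwise write

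$$
a_i=(\kappa_i-\lambda_i)\tau_0,\qquad b_i=(\kappa_i+\lambda_i)\tau_0,
$$

with integers $\kappa_i,\lambda_i\ge0$, and put $\zeta=e^{j\phi}$. Then $\xi_i\zeta^{\kappa_i}$ covers the arc $\{e^{j\theta}:|\theta|\le\lambda_i\phi\}$. A unimodular $\xi_i$ is therefore attained exactly when

$$
\lambda_i\phi\ge4\quad\text{or}\quad\operatorname{Im}\zeta^{\lambda_i}<0\quad\text{or}\quad\operatorname{Re}(\xi_i\zeta^{\kappa_i})\ge\operatorname{Re}\zeta^{\lambda_i}.\tag{11}
$$

Indeed, the first two alternatives together say that $\lambda_i\phi>\pi$. The third describes the arc when $\lambda_i\phi\le\pi$.

Form $\widehat\Delta$ and $e_l$ as before, now as functions of $\phi$ and $\xi$. Let $\mathcal S$ consist of the $(\phi,v)\in(0,\infty)\times[-1,1]$ for which there are unimodular $\xi_1,\dots,\xi_k$ such that

- (11) holds with $\zeta=\zeta(v)$ whenever $b_i<\infty$;
- $\widehat\Delta=0$ or some $e_l<0$ (respectively $e_l\le0$).

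The delays vary independently, so (10) holds again. The formula has $2k+2$ real variables and degrees polynomial in the input length and $W$. Eliminate $\xi$ and apply Theorem 1. The frequency $\omega=0$ gives a polynomial sign problem in $r$, and Lemma 3 decides stability at $a$. Every step terminates for any $k$, and has the stated cost for fixed $k$. $\square$

### 4.4. Computing delay margins and worst-case gains

The next result solves the margin problem posed by Feng & Nguang (2018, Problem 1), to any precision and without conservatism.

**Corollary 1.** *Let $V$ be one of the following quantities:*

- *for $k=1$ and an admissible rational point $r_0$, the supremum of $b$ with $[r_0,b]$ admissible, or the infimum of $a>0$ with $[a,r_0]$ admissible;*
- *for $k=1$, the worst-case $\mathbb L^2$ gain over a bounded range of stable delays;*
- *in Theorem 3, with $k$ fixed and $r=0$ admissible, the supremum of $b$ with $[0,b]^k$ admissible.*

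*Finiteness of $V$ is decidable in polynomial time. A finite $V$ can be computed within $2^{-B}$ in time polynomial in the input length, $B$ and $\log(2+V)$.*

*Proof.* An upper margin is infinite exactly when the corresponding unbounded range is admissible. The gain is finite by compactness and (5). It is at most $\gamma$ exactly when the range is admissible for $\mathbf J=\operatorname{diag}(-I,\gamma^2I)$. Now use doubling and bisection with the exact tests. In the last case take $\tau_0=b/2$, so that $W=2$. $\square$

### 4.5. The limit of exact analysis

With kernels of degree one, a system has access to both the cosine and the sinc of each phase $\omega r_i$. The next lemma places any polynomial in these quantities in a feedback loop.

Let $\psi(s)=s/(s^2+s+1)$. Then $|\psi(j\omega)|\le1$, with equality only at $\omega=\pm1$, where $\psi=1$. For $P\in\mathbb Q[c_1,\dots,c_p,u_1,\dots,u_p]$ write

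$$
\widetilde P(\phi)=P(\cos\phi_1,\dots,\cos\phi_p,\operatorname{sinc}\phi_1,\dots,\operatorname{sinc}\phi_p).
$$

**Lemma 4.** *Let $\deg P\le D$ and $K=(p+1)D+1$. One can construct a system (1) with $k=p+1$, $d=1$, $y=x$ and constant rational matrices, of dimension depending only on $p$ and $D$, such that*

$$
\Delta=(s^2+s+1)^{n/2}\big(1-e^{-sr_k}T(s)\big).
$$

*The function $T$ does not depend on $r_k$, is analytic for $\operatorname{Re}s>-1/2$, tends to zero at infinity in $\mathbb C_+$, and satisfies*

$$
|T(j\omega)|=|\psi(j\omega)|^{2K}\,\big|1-\widetilde P(\omega r_1,\dots,\omega r_p)\big|.\tag{12}
$$

*Proof.* Let $\xi_i=e^{-sr_i}$ and $\mu_i=(1-\xi_i)/(sr_i)$. Both are entire and bounded by one on $\mathbb C_+$. At $s=j\omega$,

$$
\cos\omega r_i=\frac{1+\xi_i^2}{2\xi_i},\qquad\operatorname{sinc}\omega r_i=\frac{\mu_i(1+\xi_i)}{2\xi_i}.
$$

After these substitutions, $Q=(\xi_1\cdots\xi_p)^D(1-P)$ is a polynomial in $\xi,\mu$, and $\xi_kQ$ has degree at most $K$. The function $T=\psi^{2K}Q$ has the stated properties.

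To realize it, take a four-state rational realization of $\psi^2$ with output $\eta$. Its relative degree is two, so $\eta$ and $\dot\eta$ are linear functions of its state. Each of the signals

$$
\eta(t),\qquad\eta(t-r_i),\qquad\eta(t)-\int_{-r_i}^0\Big(1+\frac\tau{r_i}\Big)\dot\eta(t+\tau)\,\mathsf d\tau=\frac1{r_i}\int_{-r_i}^0\eta(t+\tau)\,\mathsf d\tau
$$

is available in (1) with $d=1$, since $1+\sigma=(\ell_0+\ell_1(\sigma))/2$. This gives blocks with transfer functions $\psi^2$, $\psi^2\xi_i$ and $\psi^2\mu_i$.

For each monomial of degree at most $K$, a cascade of $K$ blocks realizes that monomial times $\psi^{2K}$. Connect the cascades in parallel, weighted by the coefficients of $\xi_kQ$, and close the loop by unit positive feedback. The open loop is block triangular, so its characteristic function is $(s^2+s+1)^{n/2}$. The rank-one determinant formula gives $\Delta$. $\square$

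**Theorem 4.** *Consider systems (1) with $d=1$, $y=x$ and constant rational matrices.*

*(a) There are fixed $n$ and $k$ for which stability on $[1,\infty)^k$ is undecidable. This holds even under the promise that the system either is stable on all of $(0,\infty)^k$, or has a root with positive real part at some $r\in[1,\infty)^k$. The stable instances are not recursively enumerable.*

*(b) The following problem reduces to stability on bounded rational boxes: given an integer polynomial $H$, does $H(x_1,\dots,x_l,\sin x_1,\dots,\sin x_l)$ have no zero in $[1,2]^l$?*

*Proof.* (a) There are $l,e\ge1$ for which it is undecidable whether $H\in\mathbb Z[x_1,\dots,x_l]$ of degree at most $e$ has an integer zero (Matiyasevich, 1993). Given $H$, put $p=l+2$ and form the polynomials

$$
U=(u_1\cdots u_l)^e,\qquad Y=U\cdot H\Big(\frac{u_{l+1}-u_1}{4u_1},\dots,\frac{u_{l+1}-u_l}{4u_l}\Big).
$$

Let $C\ge1$ be a rational Lipschitz constant for both on $[-1,1]^{l+1}$, in the maximum norm. With $\epsilon=1/(10C)$, define

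$$
P=\kappa\Big[\sum_{i=1}^{l+1}c_i^2+(2u_{l+1}-2-c_{l+2})^2+Y^2-\epsilon^2U^2\Big],\tag{13}
$$

where the rational $\kappa>0$ makes $|P|\le1$ on $[-1,1]^{2p}$. Apply Lemma 4. The resulting $n$ and $k$ can be taken to depend only on $l$ and $e$.

The positive zeros of the cosine are the numbers $|4x+1|\pi/2$ with $x\in\mathbb Z$. At such a point the sinc equals $2/(\pi(4x+1))$.

*Suppose that $H(x)=0$ for some $x\in\mathbb Z^l$.* Take $r_i=|4x_i+1|\pi/2$ for $i\le l$, $r_{l+1}=\pi/2$, and $r_{l+2}\ge1$ with $\cos r_{l+2}=4/\pi-2$. Then $\widetilde P(r_1,\dots,r_p)=-\kappa\epsilon^2U^2<0$, so $|T(j)|>1$ by (12).

On a small closed disc around $j$, a branch of $\log T$ has positive real part. For a large integer $N$, the map $s\mapsto j+\log T(s)/(2\pi N)$ sends this disc into itself, so it has a fixed point. That point has positive real part, and it is a zero of $\Delta$ for $r_k=2\pi N$.

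*Suppose that $H$ has no integer zero.* We claim that $\widetilde P>0$ on $(0,\infty)^p$. Otherwise there is a point $\phi$ at which each of the positive terms in the bracket of (13) is at most $\epsilon^2U^2$. Note that $|U|\le1$.

For $i\le l+1$, the inequality $|\cos\phi_i|\le\epsilon|U|$ places $\phi_i$ within $2\epsilon|U|$ of a zero of the cosine. Since sinc is 1-Lipschitz, there are integers $x_i$ with

$$
|u_i-u_i'|\le2\epsilon|U|,\qquad u_i'=\frac{2}{\pi(4x_i+1)}.
$$

The middle term of (13) gives $u_{l+1}\ge(1-\epsilon)/2$. Hence $u'_{l+1}\ge1/4$, which forces $x_{l+1}=0$. It follows that $Y(u')=U(u')H(x_1,\dots,x_l)$, with $U(u')\ne0$. On the other hand,

$$
|U(u')|\ge(1-2C\epsilon)|U|=0.8\,|U|,\qquad|Y(u')|\le(1+2C)\epsilon|U|\le0.3\,|U|.
$$

So the integer $H(x)$ has modulus less than one, a contradiction.

Thus $0<\widetilde P\le1$. By (12) and $\psi(0)=0$, we get $|T|<1$ on the imaginary axis. The maximum principle extends this to $\mathbb C_+$, so the system is stable at all positive delays.

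This proves undecidability. Polynomials with an integer zero are recursively enumerable, so those without one are not. Hence neither are the stable instances.

(b) Take $p=2l$, with $r_i\in[1,2]$ for $i\le l$ and all other delays in $[1,8]$. Put $x_i=(3+c_{l+i})/2$ and

$$
P=\kappa\Big[\sum_{i=1}^l(x_i^2u_i^2+c_i^2-1)^2+H(x_1,\dots,x_l,x_1u_1,\dots,x_lu_l)^2\Big],
$$

scaled so that $0\le P\le1$ on $[-1,1]^{2p}$. At $\phi=(r_1,\dots,r_p)$, the sum over $i$ vanishes exactly when all $x_i=r_i$. In that case $x_iu_i=\sin x_i$. Therefore $\widetilde P$ has a zero on the box exactly when the given equation is solvable.

If there is no zero, (12) gives $|T|<1$ on the axis, and the box is stable as above. At a zero, $|T(j)|=1$, and some $r_k\in[1,8]$ makes $\Delta(j,r)=0$. $\square$

**Remark 3.** Feasibility of a rational linear matrix inequality (LMI) is decidable. By part (a), no algorithmically generated sequence of sufficient LMI or SoS conditions can therefore certify all stable instances of that problem. The proof applies equally to systems built from point delays and moving averages $r_i^{-1}\int_{-r_i}^0x(t+\tau)\,\mathsf d\tau$.

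**Remark 4.** The problem in part (b) is decidable under Schanuel's conjecture (see Macintyre, 2016), and we know of no unconditional algorithm for it. We do not settle the case of several delays with $d\ge1$ on bounded boxes.

## 5. Numerical Example

Consider passivity, $\mathsf s=2zw$, of

$$
\dot x(t)=-x(t)-\int_{-r}^0x(t+\tau)\,\mathsf d\tau+w(t),\qquad z=x,\qquad r\in[1/2,b],\quad b>1.
$$

Here $\Pi_\infty=0$, so no condition that implies strict dissipativity can be feasible. We have $G=1/\Delta$. With $\theta=4\arctan v$ and $\omega=\phi/r$,

$$
\widehat\Delta=1+\frac{\sin\theta}{\omega}+j\Big(\omega-\frac{1-\cos\theta}{\omega}\Big).
$$

The set (9) has two parts. The real part of $\widehat\Delta$ is negative for some $r$ exactly when $0<\phi<-b\sin\theta$. Also $\widehat\Delta=0$ for some $r$ exactly when $\theta=-\pi/2$ and $\phi\in[1/2,b]$. On the first part, $\phi-\theta$ approaches its supremum at the boundary point with $\cos\theta=-1/b$. Hence

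$$
h(\mathcal S)=\Big(0,\ \pi+\sqrt{b^2-1}-\arccos\frac1b\Big)\ \cup\ \Big[\frac{1+\pi}2,\ b+\frac\pi2\Big].
$$

There is no violation at $\omega=0$, since $\Delta(0,r)=1+r$. The system is stable at $r=1/2$, since $|\Lambda|\le1/2<|s+1|$ on $\mathbb C_+$. By Theorem 2, the range is admissible exactly when

$$
\sqrt{b^2-1}-\arccos(1/b)\le\pi,\qquad\text{that is,}\qquad b\le4.6033\ldots
$$

The second interval reaches $2\pi$ only at $b=3\pi/2\approx4.7124$, where exponential stability first fails.

## 6. Conclusion

For rational data, delay range stability and dissipativity of a CDDS with one delay and polynomial kernels can be decided exactly in polynomial time. The same principle decides any number of independent delays when the matrices are constant and the kernels have degree zero. With degree one and unbounded ranges, even stability becomes undecidable. The complexity bounds are theoretical: their exponents are large, the algorithm has not been implemented, and it does not return a Krasovskii functional.

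## Appendix A. Proof of Lemma 3

*Proof.* Measure time in the given unit. By (3) and (4), $\Delta(s)=p(s,e^{-s})$, where

$$
p(s,\xi)=s^n\chi(\xi)+\sum_{l<n}s^l\chi_l(\xi)
$$

is a Laurent polynomial in $s$ and a polynomial in $\xi$, with rational coefficients. By (2), $\chi$ has no zero in the closed unit disc. Below, "polynomial" refers to the input length and $W$. Define

$$
F(\phi,\theta)=\frac{p(j\phi,e^{-j\theta})}{\chi(e^{-j\theta})},\qquad\phi>0,\ \theta\in\mathbb R,
$$

so that $F(\phi,\phi)=\det(j\phi I-E(j\phi))$. By (5) and the argument principle, $\Delta$ has $n/2-\Theta/\pi$ zeros in $\mathbb C_+$, where $\Theta$ is the increment of $\arg F(\phi,\phi)$ over $(0,\infty)$. It suffices to compute $\Theta$ with error less than one.

*Truncation.* The roots of $\chi$ have polynomial size and lie off the unit circle. Hence $1/|\chi|$ on the circle, and $\|E\|$ and $\|E'\|$ on the imaginary axis, have computable bounds of polynomial length. Also $\det E(0)$ is a nonzero rational of polynomial length. We can therefore compute rationals $0<t_-<t_+$ such that $(0,t_-]$ and $[t_+,\infty)$ each contribute less than $1/10$ to $\Theta$. They can be chosen so that this remains true when $t_-$ is decreased or $t_+$ increased.

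*Zeros of $F$.* Let $e=\deg_\xi p$. If $e=0$, then $\Delta$ is a polynomial and the Routh–Hurwitz test applies, so assume $e\ge1$. If $p(j\phi,\xi)=0$ with $|\xi|=1$, conjugation shows that $\xi^ep(-j\phi,1/\xi)=0$ as well.

Consider the resultant in $\xi$ of $p(s,\xi)$ and $\xi^ep(-s,1/\xi)$, with formal degrees $e$. Its coefficient of $s^{2ne}$ is, up to sign, the resultant of $\chi$ and $\xi^e\chi(1/\xi)$. This is nonzero, because the latter polynomial has exact degree $e$ and all its zeros lie in the open unit disc.

The zeros of $F$ therefore lie over a computable list $0<\alpha_1<\dots<\alpha_K$ of algebraic numbers of polynomial size. Add the number $1$ to the list if it is empty. Since $\Delta(j\alpha_i)\ne0$, the polynomial $p(j\alpha_i,\cdot)$ is nonzero. Every zero $(\alpha_i,\theta)$ of $F$ thus has $\theta\in4\arctan\beta+2\pi\mathbb Z$, with $\beta\in[-1,1]$ algebraic of polynomial size.

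By Lemma 2 we can choose $\theta_i=4\arctan v_i+2\pi l_i$, with $v_i\in\mathbb Q$ and $l_i\in\mathbb Z$ of polynomial length, closer to $\alpha_i$ than every such $\theta$.

*Deformation.* Widening $[t_-,t_+]$ if necessary, choose rationals

$$
t_-=t_0<\alpha_1<t_1<\dots<\alpha_K<t_K=t_+.
$$

Replace the diagonal by the staircase with vertices

$$
(t_0,t_0),\ (t_0,\theta_1),\ (t_1,\theta_1),\ (t_1,\theta_2),\ \dots,\ (t_K,\theta_K),\ (t_K,t_K).
$$

By the choice of the $\theta_i$, sliding each point vertically to the diagonal meets no zero of $F$. The two paths therefore give the same increment of $\arg F$.

On each leg, $F$ is a rational function of $\phi$ or of $e^{-j\theta}$, with Gaussian rational coefficients of polynomial length. It has no zero or pole on the horizontal segment or on the unit circle, respectively. The distances of its zeros and poles from that set are nonzero algebraic numbers of polynomial size. The increment of each linear factor can thus be computed in polynomial time to the required accuracy, with full turns of the circle counted by multiplication. Summing over the polynomially many legs and factors gives $\Theta$ with error less than one. $\square$
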